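\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\def\Phib{{\boldsymbol\Phi}}
\def\phib{{\boldsymbol\phi}}
\def\cK{{\mathcal K}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{Measurement-Optimal Distributed Phase Retrieval for Multi-View Compressive Sensing With Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how many intensity measurements a sensor network needs to recover the amplitude of a real $K$-sparse signal when each entry is hidden from up to $\alpha$ unknown devices and up to $L$ measurements are arbitrary. For $I$ devices with $M$ measurements each, the exact condition is $(I-\alpha)M\ge 2K+2L$. We then give a polynomial-time distributed protocol that succeeds when $(I-\alpha)M\ge(2+\epsilon)L+\mathcal O(K/\epsilon^2)$, simultaneously for all signals, blockage patterns and outliers. Its total of $\alpha M+\mathcal O(K+L)$ measurements is independent of the signal length $N$, whereas the earlier guarantee based on disjunct matrices requires order $(\alpha+1)(K^2\log_KN+KL)$. The protocol uses sensing coefficients with polynomially many bits, and we prove that high precision is unavoidable when small devices suffer heavy blockage. The local signals and the global signal are also recovered up to sign, under explicit conditions and in the presence of outliers.
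\end{abstract}

\section{Introduction}

Compressive sensing allows the devices of a sensor network to pool a few measurements each and reconstruct a signal that none of them could reconstruct alone \cite{Baron09}. In many deployments, the devices record only intensities, some readings are grossly wrong, and obstacles hide a different part of the signal from each device. It is therefore important to know how many extra measurements these impairments cost.

When every measurement sees the whole signal, much is known. Wang and Xu \cite{WangXu14} proved that $2K$ intensities are necessary and sufficient to determine every real $K$-sparse vector. Efficient methods exist for sparse signals \cite{Iwen14} and for adversarial outliers \cite{Huang23,Das26}. These results need most measurements to come from one common vector. With $I$ devices, this can fail as soon as each entry may be blocked at $I/K$ of them. Tian, Zhang and Hanzo \cite{Tian23} studied partial views for linear measurements. Yang \cite{Yang25}, building on the counting and majority rules of \cite{Yang21}, treated the phaseless case with outliers. The main result there (Theorems 1 and 2) is exact support and amplitude recovery when the network splits into at least $\alpha+1$ groups, each with its own error-tolerant disjunct matrix, where $\alpha$ is the blockage level. To our knowledge, this is the best existing guarantee for the problem. Its cost is quadratic in $K$, grows with the signal length, and is paid again for each unit of blockage.

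In this paper, we show that the costs of sparsity, blockage and outliers are additive. We first find the exact threshold: unknown blockage that varies from entry to entry costs no more than the loss of $\alpha$ known devices. We then construct a polynomial-time distributed protocol that attains the blockage term exactly, the outlier term up to a factor $1+\epsilon$, and the sparsity term up to a constant. Finally, we bound the precision that any such scheme needs, and we reconstruct the global signal, a task left open in \cite{Yang25}.

The protocol borrows several ideas. Very heavy-tailed matrices, decoded through clustered ratios of residuals, are due to Li and Zhang \cite{LiZhang13}. Accepting a value on which several measurements agree is the rule used in \cite{Sudocodes,Yang21,Yang25}. Discarding conflicting pairs goes back to majority voting \cite{BoyerMoore}, and backtracking to repair errors comes from noisy search and interactive coding \cite{Feige94,Schulman92}. Our contribution is a combination and an analysis that withstand adversarial masks, missing signs and outliers together.

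\section{Problem Statement and Basic Assumptions}

We use the measurement model of \cite{Yang25}. The global signal $\mathbf s\in\mathbb R^N$ has support $\cK$ and entrywise amplitude $\mathbf a=|\mathbf s|$. Device $i$, $1\le i\le I$, observes
\begin{align}
\mathbf y^{(i)}=\big|\Phib^{(i)}\mathbf s^{(i)}\big|^2+\mathbf w^{(i)},\qquad \mathbf s^{(i)}=\mathbf D^{(i)}\mathbf s,
\end{align}
where $\Phib^{(i)}\in\mathbb R^{M_i\times N}$, and $\mathbf D^{(i)}$ is an unknown diagonal mask with entries $d^{(i)}_n\in\{0,1\}$. Fix integers $K\ge1$, $0\le\alpha<I$ and $L\ge0$. A configuration of signal, masks and outliers is \emph{admissible} if
\begin{align}
|\cK|\le K,\qquad \max_n\sum_{i=1}^I\big(1-d_n^{(i)}\big)\le\alpha,\qquad \sum_{i=1}^I\|\mathbf w^{(i)}\|_0\le L .
\end{align}
No distribution is imposed, and the configuration may depend on the sensing matrices.

Stack the $T=\sum_iM_i$ rows into $\Phib=[\phi_{m,n}]$, and let $\phi_{\max}=\max_{m,n}|\phi_{m,n}|$. Row $m$ is denoted by $\phib_m$ and belongs to device $i(m)$. It is \emph{corrupted} if its outlier is nonzero, and \emph{clean} otherwise. It \emph{captures} $n$ if $\phi_{m,n}d_n^{(i(m))}\ne0$. Let $C_j$ be the number of rows left after deleting the $j$ devices with the most rows, with $C_j=0$ for $j\ge I$. Thus $C_\alpha=(I-\alpha)M$ when all $M_i=M$.

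In place of disjunctness, our protocol uses a property of the magnitudes of the coefficients.

\begin{definition}
Fix $X\ge2$. An \emph{atom} is a pair $(n,v)$ with $1\le n\le N$ and $v>0$. A set $\cA$ of atoms \emph{ties} row $m$ if it contains $(n,v)$ and $(n',v')$ with $n\ne n'$ and
\[
0<|\phi_{m,n}|v\le|\phi_{m,n'}|v'\le X|\phi_{m,n}|v .
\]
The matrix $\Phib$ is \emph{$X$-separated} if its nonzero entries have magnitude at least $1$ and every finite set $\cA$ ties at most $2|\cA|$ rows.
\end{definition}

\begin{lemma}\label{lem:design}
Let $0<p<1$, let $H\ge6NT^5/p$ be an integer, and draw $\omega_{m,n}$ independently and uniformly from $\{0,\dots,H-1\}$. With probability at least $1-p$, every matrix in which each entry is zero or satisfies $X^{\omega_{m,n}}\le|\phi_{m,n}|<X^{\omega_{m,n}+1}$ is $X$-separated.
\end{lemma}
\begin{IEEEproof} See Appendix \ref{app:design}. \end{IEEEproof}

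The lemma covers Bernoulli designs of any density whose nonzero entries are log-uniform on $[1,X^H)$. It also covers $\phi_{m,n}=X^{\omega_{m,n}}$ with $X$ a power of two, where each entry has at most $H\log_2X$ bits. The devices can draw their rows independently of one another. The protocol is analyzed under the following assumptions.

\begin{assumption}\label{as:sep}
$\Phib$ is $X$-separated with $X\ge2^{g+4}N$, where $g\ge9$ is an integer.
\end{assumption}
\begin{assumption}\label{as:cap}
Numbers $C\le T$ and $R\ge\|\mathbf s\|_\infty$ are known such that each $n\in\cK$ is captured by at least $C$ rows.
\end{assumption}

If $\Phib$ has no zero entry, $C=C_\alpha$ is valid for every admissible configuration. The bound $R$ affects only the running time.

\section{Cooperative Global Signal Amplitude Reconstruction}

In this section, we determine the exact threshold, present the distributed protocol, and examine the precision that recovery requires.

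\subsection{Exact Measurement Threshold}

Suppose that $|s_n|>|s'_n|$. No mask or sign change applied to $s_n'$ can reproduce $s_n$. Hence every row that captures $s_n$ helps to distinguish $\mathbf s$ from $\mathbf s'$, whatever else is hidden from it. This observation extends the dimension count of \cite{Balan06,WangXu14} to unknown masks.

\begin{theorem}\label{th:threshold}
Let $N\ge2K$. If
\begin{align}\label{eq:threshold}
C_\alpha\ge2K+2L
\end{align}
and the entries of $\Phib$ are independent with continuous distributions, then, with probability one, any two admissible configurations with the same measurements have the same amplitude. If \eqref{eq:threshold} fails, then for every $\Phib$ there are two admissible configurations with the same measurements and different supports.
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app:threshold}. \end{IEEEproof}

\subsection{Collaborative Amplitude Recovery in Polynomial Time}

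Theorem \ref{th:threshold} does not provide an efficient decoder. To obtain one, we let each row estimate the signed and masked vector that it sees. The server aligns these estimates with one common amplitude vector, so that the errors of all rows are described by few atoms. By separation, most residuals are then dominated by a single error, which the row can correct. Outliers may cause wrong corrections. These are undone by letting a row widen its uncertainty whenever it cannot proceed.

Fix a target accuracy $\eta>0$, and put $\tau=2^{-g}\eta$, $\kappa=g^2$ and $r_m=\sqrt{\max(y_m,0)}$. For each of its rows $m$, a device stores a vector $\mathbf z_m\in\mathbb R^N$ and an integer level $\ell_m\ge0$. Write
\[
u_m=2^{\ell_m}\tau,\qquad u_m^+=\max(2^{-g}u_m,\tau).
\]
Initially $\mathbf z_m=\mathbf 0$ and $\ell_m=\ell_0$, the least positive integer with $2^{\ell_0}\tau\ge R\phi_{\max}$. To \emph{advance to} $\mathbf z$ means setting $\mathbf z_m\leftarrow\mathbf z$ and $\ell_m\leftarrow\max(\ell_m-g,0)$, so that $u_m$ becomes $u_m^+$. The network performs $J=2T\ell_0+1$ rounds of the following steps.

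\textbf{Step I: Local Interval Inference}
\begin{itemize}
\item Row $m$ \emph{claims} each index $n$ with $|\phi_{m,n}z_{m,n}|>u_m$. It sends $\ell_m$ to the server, together with the closed interval of center $|z_{m,n}|$ and radius $u_m/|\phi_{m,n}|$ for each claimed $n$.
\end{itemize}

\textbf{Step II: Fusion of Intervals}
\begin{itemize}
\item While two remaining rows have disjoint intervals for some index, the server sets both aside for this round. Let $P$ be the number of such pairs.
\item For $n=1,\dots,N$ in turn, it then sets aside $\kappa$ of the remaining rows that claim $n$, or all of them if there are fewer. The rows that are left are \emph{active}.
\item The intervals of the active rows for $n$ intersect pairwise, so they have a common point $c_n>0$. The server takes the largest left endpoint, puts $c_n=0$ if no active row claims $n$, and broadcasts $\mathbf c$.
\item Let $\nu_n$ count the active rows that claim $n$ and have $\ell_m<g$. The estimate of $a_n$ in this round is $c_n$ if $\nu_n+P>C/2$, and $0$ otherwise.
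\end{itemize}

\textbf{Step III: Collaborative Refinement}
\begin{itemize}
\item Each active row sets $\tilde z_{m,n}=\mathrm{sign}(z_{m,n})c_n$ for claimed $n$, sets $\tilde z_{m,n}=0$ otherwise, and computes $\rho_m=r_m-\phib_m\tilde{\mathbf z}_m$.
\item If $|\rho_m|\le u_m^+/2$, the row advances to $\tilde{\mathbf z}_m$. If $u_m^+/2<|\rho_m|\le3u_m$, it is a \emph{bidder} and sends the ratios $|\rho_m/\phi_{m,n}|$ for all $n$ with $\phi_{m,n}\neq0$.
\item A \emph{cluster} with atom $(n,v)$ is a set of $\kappa$ bidders whose ratios at $n$ lie in $[v,2v]$. By sorting, the server greedily forms a maximal family of disjoint clusters. Each member of a chosen cluster with atom $(n,v)$ advances to $\tilde{\mathbf z}_m+(\rho_m/\phi_{m,n})\mathbf e_n$, where $\mathbf e_n$ is the $n$th unit vector.
\item Every row that has not advanced, active or not, \emph{retreats}: it keeps $\mathbf z_m$ and increases $\ell_m$ by one.
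\end{itemize}

The output $\hat a_n$ is the median of the $J$ estimates of $a_n$. Each round takes a number of arithmetic operations polynomial in $T$ and $N$. The following is our main result.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:sep} and \ref{as:cap}, suppose that
\begin{align}\label{eq:main}
C\ge\Big(2+\frac{68}{g}\Big)L+40g^2K .
\end{align}
Then, for every admissible configuration and every $\eta>0$,
\[
\mathrm{supp}(\hat{\mathbf a})\subseteq\cK\qquad\text{and}\qquad\big\|\hat{\mathbf a}-|\mathbf s|\big\|_\infty\le\eta .
\]
This remains true if every $r_m$ is further perturbed by at most $2^{-g-4}\eta$.
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app:main}. \end{IEEEproof}

The matrix does not depend on $R$ or $\eta$, and the number of rounds grows only logarithmically in $R/\eta$. The output can also be made exact.

\begin{corollary}\label{cor:exact}
In the setting of Theorem \ref{th:main}, without the extra perturbation, $|\mathbf s|$ can be computed exactly by finitely many operations on real numbers. Suppose also that the nonzero entries of $\Phib$ are powers of two, $\mathbf y$ is rational, and the entries of $\mathbf s$ have $b$-bit numerators and denominators. Then $|\mathbf s|$ can be computed exactly in time polynomial in $b$ and the bit length of $(\Phib,\mathbf y)$.
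\end{corollary}
\begin{IEEEproof} See Appendix \ref{app:local}. \end{IEEEproof}

\subsection{Necessity of High Precision}

The matrices of Lemma \ref{lem:design} have a very large dynamic range. If they are scaled to have entries of magnitude at most one, the perturbation allowed in Theorem \ref{th:main} becomes exponentially small. Every design has a limitation of this kind when $T\ll\alpha K$.

\begin{theorem}\label{th:precision}
Let $N\ge K$, $\phi_{\max}\le1$ and $\delta>0$. If $T\log_2(1+K/\delta)<\alpha K$, there are two admissible outlier-free configurations, with distinct signals in $\{0,1\}^N$, whose values $\sqrt{y_m}$ differ by at most $\delta$ for every $m$.
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app:precision}. \end{IEEEproof}

For example, let $M_i=M$ and $\alpha=\beta I>0$. Any scheme that identifies the support despite perturbations of size $\delta/2$ must have $\delta\le K/(2^{\beta K/M}-1)$.

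\section{Local and Global Signal Reconstruction}\label{sec:local}

Once $\mathbf a$ is known, each row can determine its mask and signs without solving a ternary optimization problem. Row $m$ visits the indices with $\phi_{m,n}a_n\ne0$ in decreasing order of $|\phi_{m,n}|a_n$. Starting from $\rho=r_m$, it applies
\begin{align}\label{eq:read}
h_{m,n}=\arg\min_{h\in\{0,\pm1\}}|\rho-h\phi_{m,n}a_n|,\qquad \rho\leftarrow\rho-h_{m,n}\phi_{m,n}a_n ,
\end{align}
and it sets $h_{m,n}=0$ at all other indices. Call a row \emph{usable} if $\{(n,a_n):n\in\cK\}$ does not tie it. Each device can check this for its own rows. If device $i$ has $T_i$ unusable rows, then $\sum_iT_i\le2K$ by separation.

\begin{theorem}\label{th:local}
Let $\Phib$ satisfy Assumption \ref{as:sep} and have no zero entry, and let $\mathbf a$ be known.
\begin{enumerate}
\item If $M_i>2\|\mathbf w^{(i)}\|_0+T_i$, then $(h_{m,n}a_n)_{n=1}^N=\pm\mathbf s^{(i)}$ for a strict majority of the usable rows of device $i$.
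\item If $C_{2\alpha}>2K+2L$, then for all $n,n'\in\cK$ the sum of $h_{m,n}h_{m,n'}$ over the usable rows has the sign of $s_ns_{n'}$. Hence the server recovers $\pm\mathbf s$.
\end{enumerate}
Conversely, if $N\ge K\ge2$ and $C_{2\alpha}\le2L$, no matrix allows $\pm\mathbf s$ to be recovered for all admissible configurations.
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app:local}. \end{IEEEproof}

If the signal is independent of the design of Lemma \ref{lem:design}, Appendix \ref{app:design} shows that all $T_i$ vanish with probability at least $1-5TK^2/(2H)$. Every device with a majority of clean measurements then recovers its local signal, even if it holds only one measurement. The corresponding guarantee in \cite{Yang25} is for the noiseless case.

\section{Performance Comparison}

We compare the guarantees analytically, for $M_i=M$. The result of \cite{Yang25} assumes $B\ge\alpha+1$ groups, at most $K_o$ outliers per group, and $t>2K_o$. In each group, every column must have $t+1$ nonzero rows outside the supports of any $K$ other columns. Applying this to $K+1$ columns shows that a group has at least $(K+1)(t+1)$ rows. For $K\ge2$ and $N\ge K^3$, it also has $\Omega(K^2\log_KN)$ rows, by the bound for cover-free families \cite{Furedi96}. Tolerating $L$ outliers wherever they fall requires $K_o=L$, which gives Table \ref{tab}. Its last line uses a matrix without zeros and $g=\max\{9,\lceil(L/K)^{1/3}\rceil\}$.

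\begin{table}[h]
\centering
\caption{Total number of measurements for worst-case amplitude recovery}\label{tab}
\begin{tabular}{lll}
\toprule
Result & Measurements $T$ & Decoder\\
\midrule
\cite[Thms. 1, 2]{Yang25} & $\Omega\big((\alpha+1)(M+K^2\log_KN+KL)\big)$ & distributed, polynomial time\\
Theorem \ref{th:threshold} & $\alpha M+2L+2K$ (necessary and sufficient) & exhaustive search\\
Theorem \ref{th:main} & $\alpha M+2L+\mathcal O(K+K^{1/3}L^{2/3})$ & distributed, polynomial time\\
\bottomrule
\end{tabular}
\end{table}

The protocol is thus always within a constant factor of the optimum, and the ratio tends to one when $K=o(\alpha M+L)$. The improvement is not an artifact of counting outliers over the whole network. If $B\ge2$ and each group has at least two devices, the hypotheses of \cite{Yang25} force $C_\alpha>T/2\ge(K+1)(BK_o+B)$. Hence \eqref{eq:threshold} holds even with $L=BK_o$.

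In terms of the fractions $\beta=\alpha/I$ and $\gamma=L/T$, recovery is impossible if $\beta+2\gamma\ge1$. If $\Delta=1-\beta-2\gamma>0$, then $g=\lceil68/\Delta\rceil$ shows that $T=\mathcal O(K/\Delta^3)$ measurements suffice in polynomial time. The disjunct design is confined to $\gamma=\mathcal O(1/K)$ and $\beta=\mathcal O(M/K^2)$.

These gains have costs. The protocol does not reach the constant $2$ in front of $K$, and its coefficients are much longer than Theorem \ref{th:precision} demands. It uses many rounds, whereas the scheme of \cite{Yang25} uses two and allows any continuous law for the nonzero coefficients. Although the three steps send only levels, intervals and ratios, we make no privacy claim.

\appendices

\section{Proof of Lemma \ref{lem:design}}\label{app:design}

Given $k$ atoms $(n_j,v_j)$, let $\pi_j=\lfloor\log_Xv_j\rfloor$. If $\phi_{m,n_j}\neq0$, then $\log_X(|\phi_{m,n_j}|v_j)-\omega_{m,n_j}-\pi_j\in[0,2)$. A tie in row $m$ therefore implies
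\begin{align}\label{eq:flag}
|\omega_{m,n_j}+\pi_j-\omega_{m,n_{j'}}-\pi_{j'}|\le2\quad\text{for some }j,j'\text{ with }n_j\ne n_{j'}.
\end{align}
For a fixed list $(n_j,\pi_j)_{j\le k}$, these events are independent over $m$, and each has probability at most $5k^2/(2H)$.

Sort the $\pi_j$, shrink each consecutive gap larger than $H+2$ to $H+2$, and shift the minimum to zero. This does not change \eqref{eq:flag}, since a pair across such a gap never satisfies it. So at most $(2NkH)^k$ lists need be considered. Separation can fail only for $k<T/2$. For such $k$, the probability that some list satisfies \eqref{eq:flag} in at least $2k$ rows is at most
\[
(2NkH)^k\Big(\frac{eT}{2k}\cdot\frac{5k^2}{2H}\Big)^{2k}\le\Big(\frac{24NT^2k^3}{H}\Big)^k\le\Big(\frac{3NT^5}{H}\Big)^k\le\Big(\frac p2\Big)^k .
\]
The sum over $k\ge1$ is at most $p$. \hfill$\Box$

\section{Proof of Theorem \ref{th:threshold}}\label{app:threshold}

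Assume \eqref{eq:threshold}, and suppose that two admissible configurations give the same data with $|s_n|>|s'_n|$. At least $C_\alpha-2L\ge2K$ rows are clean in both and belong to devices that see $n$ in the first. Choose $2K$ of them. Each has a sign $\sigma_m$ such that
\begin{align}\label{eq:agree}
\phib_m\big(\mathbf D^{(i(m))}\mathbf s-\sigma_m\mathbf D'^{(i(m))}\mathbf s'\big)=0,
\end{align}
and the $n$th entry of the vector in parentheses is nonzero. Rescale both signals so that $s_n=1$.

There are finitely many choices of $n$, supports, masks, rows and signs. Fix one. Then \eqref{eq:agree} expresses $2K$ entries $\phi_{m,n}$ as rational functions of the other $TN-2K$ entries of $\Phib$ and at most $2K-1$ signal entries. So $\Phib$ lies in the image of a rational map in at most $TN-1$ variables. The $TN$ components of this map are algebraically dependent, and hence its image lies in the zero set of a nonzero polynomial. For independent continuous entries, that set has probability zero. A finite union proves the first assertion.

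Now let $C_\alpha<2K+2L$. Block the $\alpha$ largest devices completely and leave the others unblocked. Split the remaining rows into sets $\mathcal R_0,\mathcal R_1,\mathcal R_2$ of sizes at most $2K-1$, $L$ and $L$. The rows in $\mathcal R_0$ annihilate a nonzero vector supported in $\{1,\dots,2K\}$. Write it as $\mathbf s-\mathbf s'$, where $\mathbf s$ and $\mathbf s'$ are $K$-sparse with disjoint supports. These supports differ, since they are not both empty. Corrupt $\mathcal R_1$ under $\mathbf s$ to show the intensities of $\mathbf s'$, and corrupt $\mathcal R_2$ under $\mathbf s'$ to show those of $\mathbf s$. The two data sets coincide. \hfill$\Box$

\section{Proof of Theorem \ref{th:main}}\label{app:main}

For each clean row, fix $\mathbf x_m=\pm\mathbf s^{(i(m))}$ such that $|r_m-\phib_m\mathbf x_m|\le\tau/16$. Put $\|\mathbf z\|_{[m]}=\max_n|\phi_{m,n}z_n|$. The \emph{depth} $k_m$ of a clean row is the least integer $k\ge0$ with $\|\mathbf x_m-\mathbf z_m\|_{[m]}\le2^ku_m$. The row is \emph{valid} if $k_m=0$, and \emph{invalid} otherwise. Both terms apply only to clean rows. Initially all clean rows are valid.

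Parts 1--4 consider one round. States refer to the start of that round, and $V$ is the number of invalid rows.

\emph{1) The fusion step.} If a valid row claims $n$, then $|x_{m,n}-z_{m,n}|\le u_m/|\phi_{m,n}|<|z_{m,n}|$. Thus $x_{m,n}\neq0$, so $n\in\cK$ and the row's interval contains $a_n$. Two valid rows therefore never form a pair, and
\begin{align}\label{eq:P}
P\le L+V .
\end{align}
If $n\notin\cK$ and $c_n>0$, then $\kappa$ corrupted or invalid rows were set aside for $n$. There are at most $(L+V)/\kappa$ such indices.

Let $\cA$ consist of the atoms $(n,v)$ with $v>0$ and $v\in\{a_n,c_n,|a_n-c_n|,a_n+c_n\}$. At most $4K$ of them have an index in $\cK$, and
\begin{align}\label{eq:A}
|\cA|\le4K+(L+V)/\kappa .
\end{align}
For an active row, $c_n$ lies in its interval whenever it claims $n$, and $|\phi_{m,n}z_{m,n}|\le u_m$ otherwise. Hence
\begin{align}\label{eq:move}
\|\tilde{\mathbf z}_m-\mathbf z_m\|_{[m]}\le u_m .
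\end{align}

\emph{2) Untied rows.} Let $m$ be clean, active and not tied by $\cA$. Put $t_n=\phi_{m,n}(x_{m,n}-\tilde z_{m,n})$, and let $\mu=\max_n|t_n|$ be attained at the \emph{leading index} $n^*$. Since $x_{m,n}\in\{0,\pm a_n\}$ and $\tilde z_{m,n}\in\{0,\pm c_n\}$, each nonzero $|t_n|$ equals $|\phi_{m,n}|v$ for some $(n,v)\in\cA$. If $\mu>0$, we call the atom for $n^*$ the \emph{leading atom}. As the row is untied, $|t_n|\le\mu/X$ for $n\ne n^*$, and so
\begin{align}\label{eq:dom}
|\rho_m-t_{n^*}|\le\frac{2^{-g}\mu+\tau}{16}\le\frac{\mu}{32}+\frac{\tau}{16}.
\end{align}
This has three consequences.
\begin{itemize}
\item[(a)] If the row is valid, then $\mu\le2u_m$ by \eqref{eq:move}, and hence $|\rho_m|\le3u_m$.
\item[(b)] If $|\rho_m|\le3u_m$, then $\mu\le4u_m$. It follows that $|\rho_m-t_{n^*}|\le5u_m^+/16$ and that $|t_n|\le u_m^+$ for $n\ne n^*$. So the row is valid after the round if it advances with $|\rho_m|\le u_m^+/2$, or if it advances in a cluster with index $n^*$.
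\item[(c)] If the row is a bidder, then $\tau<2|\rho_m|$, and \eqref{eq:dom} gives $\frac34\mu\le|\rho_m|\le\frac54\mu$. In particular, $\mu>0$.
\end{itemize}

\emph{3) Exceptional rows.} Call a clean untied bidder \emph{misled} if it is placed in a cluster whose index is not its leading index. Call a clean active row \emph{exceptional} if it is tied by $\cA$ or misled. Let $E$ count the exceptional rows, and let $G$ count the clusters that contain a misled row.

Consider such a cluster, with atom $(n,v)$ and misled row $m$. By (c),
\begin{align}\label{eq:misled}
\tfrac45\le\mu/(|\phi_{m,n}|v)\le\tfrac83 .
\end{align}
Suppose the cluster also contained a clean untied row with leading atom $(n,v')$. Applying (c) to that row gives $\frac45\le v'/v\le\frac83$. Then $\mu$ and $|\phi_{m,n}|v'$ are within a factor $10/3<X$, so $\cA$ ties row $m$, a contradiction. Every member of the cluster is therefore corrupted or exceptional, and $\kappa G\le L+E$.

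By \eqref{eq:misled}, adding the atoms of these $G$ clusters to $\cA$ yields a set that ties every exceptional row. Separation and \eqref{eq:A} give
\begin{align}\label{eq:E}
E\le2(|\cA|+G)\le8K+(4L+2V+2E)/\kappa .
\end{align}

\emph{4) Regular rows.} Call a row \emph{regular} if it is valid, is not exceptional, and advances. By (a), a valid nonexceptional row can fail to advance in only three ways.
\begin{itemize}
\item It belongs to a pair. There are at most $P$ such rows, since a pair has at most one valid member.
\item It is set aside for an index, which must lie in $\cK$. There are at most $\kappa K$ such rows.
\item It is an unclustered bidder. Its leading index lies in $\cK$, because $\mathbf x_m$ and $\tilde{\mathbf z}_m$ are supported there. By (c), any $\kappa$ such bidders with the same leading atom would form a cluster. By maximality, there are at most $4\kappa K$ such rows.
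\end{itemize}
Thus at most $P+Q$ clean rows are not regular, where $Q=V+E+5\kappa K$. Let $F$ count the regular rows with $\ell_m\ge g$, and put $W=Q+F$.

\emph{5) Averaging over rounds.} A bar denotes the average over the $J$ rounds. A retreat changes $k_m$ to $\max(k_m-1,0)$. By (b), a nonexceptional advance changes it to $0$. By \eqref{eq:move}, any advance moves $\mathbf z_m$ by at most $4u_m$ in $\|\cdot\|_{[m]}$, so the new error is at most
\[
(2^{k_m}+4)u_m\le2^{k_m+g+3}u_m^+ .
\]
In one round, $\sum_mk_m$ therefore increases by at most $(g+3)E-(V-E)$. This sum starts at zero and stays nonnegative, so $\bar V\le(g+4)\bar E$. Substituting in the average of \eqref{eq:E}, and using $2(g+5)/g^2\le1/2$, gives $\bar E\le16K+8L/g^2$. Since $g\ge9$,
\[
\bar Q\le(g+5)\bar E+5g^2K\le8g^2K+13L/g .
\]

Next, the sum of the levels of the clean rows starts at no more than $T\ell_0<J$ and stays nonnegative. By \eqref{eq:P}, it increases in one round by at most $P+Q-gF\le L+2Q-gF$. Hence $g\bar F\le L+2\bar Q+1$, and
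\[
\bar W\le\frac{11}9\bar Q+\frac{L+1}g<10g^2K+\frac{17L}g\le\frac12\Big(\frac C2-L\Big),
\]
where the last step is \eqref{eq:main}. By Markov's inequality, more than half of the rounds satisfy
\begin{align}\label{eq:good}
L+W<C/2 .
\end{align}

\emph{6) Correctness in these rounds.} Assume \eqref{eq:good} and fix $n$. Suppose first that $\nu_n+P>C/2$, so that $\nu_n+P>L+V$. Each of the $P$ pairs contains a corrupted or invalid row, and the pairs are disjoint from the active rows. So one of the $\nu_n$ rows is valid. Its interval contains both $a_n$ and $c_n$, and has length at most $2u_m\le\eta$. Thus $n\in\cK$ and $|c_n-a_n|\le\eta$.

It remains to show that $a_n>\eta$ forces $\nu_n+P>C/2$. At least $C-L-P-W$ rows capture $n$, are regular, and have $\ell_m<g$. Each is active, has $u_m\le\eta/2$, and satisfies
\[
|\phi_{m,n}z_{m,n}|\ge|\phi_{m,n}|a_n-u_m>u_m .
\]
So each claims $n$, and $\nu_n+P\ge C-L-W>C/2$.

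In more than half of the rounds, therefore, the estimate of every $a_n$ has error at most $\eta$ and vanishes for $n\notin\cK$. The median has the same two properties. \hfill$\Box$

\section{Proof of Theorem \ref{th:precision}}\label{app:precision}

We adapt the standard argument with maximal dissociated sets \cite{TaoVu}. Call $\cB\subseteq\{1,\dots,K\}$ \emph{free} for device $i$ if the $2^{|\cB|}$ subset sums of the corresponding columns of $\Phib^{(i)}$ are pairwise more than $\delta$ apart in the maximum norm. These sums lie in a cube of side $K$, so $|\cB|\le M_i\log_2(1+K/\delta)$.

For $i=1,\dots,I$, let $\cB_i$ be a maximal free set for device $i$ among the indices that lie in fewer than $\alpha$ of $\cB_1,\dots,\cB_{i-1}$. Every index then lies in at most $\alpha$ of these sets. Since $\sum_i|\cB_i|<\alpha K$, some $n\le K$ lies in fewer than $\alpha$, and so it was eligible at every step. Let $\mathbf s$ be the indicator of $\{1,\dots,K\}$, and let $\mathbf s'=\mathbf s-\mathbf e_n$.

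If $n\in\cB_i$, block only $n$ at device $i$ in both configurations. Otherwise $\cB_i\cup\{n\}$ is not free, so two distinct subsets have column sums within $\delta$. As $\cB_i$ is free, exactly one of them contains $n$. Write them as $\mathcal U\cup\{n\}$ and $\mathcal U'$ with $\mathcal U,\mathcal U'\subseteq\cB_i$. Block $\cB_i\setminus\mathcal U$ for $\mathbf s$, and block $\cB_i\setminus\mathcal U'$ for $\mathbf s'$.

In both cases the linear measurements of device $i$, and hence their magnitudes, differ by at most $\delta$. Only indices in $\cB_i$ are blocked at device $i$, so both configurations are admissible. \hfill$\Box$

\section{Proofs of Theorem \ref{th:local} and Corollary \ref{cor:exact}}\label{app:local}

Here $r_m=\phib_m\mathbf x_m$ for clean rows, with $\mathbf x_m$ as in Appendix \ref{app:main}. In a usable row, the numbers $|\phi_{m,n'}|a_{n'}$ visited after $n$ sum to at most $(N/X)|\phi_{m,n}|a_n<\frac13|\phi_{m,n}|a_n$. By induction along the visiting order, \eqref{eq:read} gives
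\begin{align}\label{eq:readok}
h_{m,n}a_n=x_{m,n}\quad\text{whenever $m$ is clean and usable and }\phi_{m,n}\ne0,
\end{align}
and each of these decisions has a strict margin.

\emph{Theorem \ref{th:local}.} Part 1 follows at once from \eqref{eq:readok}. For part 2, at least $C_{2\alpha}-2K-L>L$ clean usable rows see both $n$ and $n'$, and each contributes $\mathrm{sign}(s_ns_{n'})$. The other clean usable rows contribute $0$, and the corrupted rows contribute at most $L$ in absolute value.

For the converse, take the signals $\mathbf e_1+\mathbf e_2$ and $\mathbf e_1-\mathbf e_2$. Block index $1$ at the $\alpha$ largest devices, and block index $2$ at the next $\min(\alpha,I-\alpha)$. The intensities then differ in at most $C_{2\alpha}\le2L$ rows, and $L$ outliers on each side make them equal. \hfill$\Box$

\emph{Corollary \ref{cor:exact}, real signals.} For $\eta=1/2,1/4,\dots$, run the protocol and apply \eqref{eq:read} with $\hat{\mathbf a}$ in place of $\mathbf a$. Keep row $m$ if $|r_m-\sum_n\phi_{m,n}h_{m,n}\hat a_n|\le N\phi_{\max}\eta$, and pool the linear equations $r_m=\sum_n\phi_{m,n}h_{m,n}a'_n$ of the kept rows. Stop if there are at least $T-L-2K$ of them and they have a solution $\mathbf a'$ supported in $\mathrm{supp}(\hat{\mathbf a})\subseteq\cK$. Output $|\mathbf a'|$.

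For small $\eta$, we have $\mathrm{supp}(\hat{\mathbf a})=\cK$, and the strict margins show that all clean usable rows are read correctly and kept. There are finitely many possible equations, so for small $\eta$ none that $\mathbf a$ violates is kept. Hence the procedure stops.

Suppose that it stops with $|a'_n|\ne a_n$, necessarily for some $n\in\cK$. At least $C-2L-2K>8K$ kept clean rows capture $n$. In each, $\sum_j\phi_{m,j}(x_{m,j}-h_{m,j}a'_j)=0$ and the $n$th term is nonzero. The two largest terms in magnitude are then within a factor $N\le X$. So all these rows are tied by the at most $4K$ atoms $(j,v)$ with $j\in\cK$ and $0<v\in\{a_j,|a'_j|,|a_j-a'_j|,|a_j+a'_j|\}$. This contradicts separation.

\emph{Corollary \ref{cor:exact}, rational signals.} Run the protocol once with $R=2^b$ and $\eta=2^{-2b-2}$, rounding each $r_m$ to a multiple of $\tau/16$. All stored numbers are dyadic. In one round, the largest denominator grows by a factor of at most $\phi_{\max}$, and each entry of $\mathbf z_m$ moves by at most $4u_m\le2^{\ell_0+J+2}\tau$. Since also $g^2\le T$, all bit lengths and the number of rounds are polynomial. Distinct fractions with denominators at most $2^b$ are at least $4\eta$ apart, so continued fractions recover each $a_n$ from $\hat a_n$ in polynomial time. \hfill$\Box$

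\end{document}
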